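# Mining top-*K* frequent itemsets from data streams: the optimal error exponent and the memory it needs

Claude

*Autonomous unpublished manuscript*

**Abstract** We study one-pass mining of the $K$ most frequent itemsets of a given size, when transactions are independent and identically distributed and the $K$-th and $(K+1)$-th supports differ. The Chernoff-based algorithm of Wong and Fu guarantees a constant error probability in the limit, with a pool inversely proportional to the $K$-th support. We give an algorithm that keeps only $K$ itemsets and one counter between batches. Given a lower bound $\gamma$ on the Chernoff exponent of the stream, it errs with probability at most $e^{-(\gamma-o(1))n}$ after $n$ transactions. For a fixed set of items, $\gamma\le 1/K$ and a free clock, we determine the worst-case effect of memory. The exponent $\gamma$ is optimal, $\log_2 n+\omega(1)$ bits attain it, and $\log_2 n-\omega(1)$ bits give exponent zero. With $W$ memory states, $C\ln n\le W\le n$, the best error is $\exp(-\Theta(\sqrt{nW}))$. A second algorithm stores no batch and uses $3m$ entries for any $m\ge K$. Its convergence time is optimal up to polylogarithmic factors for every support profile whose $K$-th support is at most $1/2$, in two cases: single items, and itemsets of a fixed size whose supports sum to at most one.

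**Keywords** Data stream · Top *K* frequent itemset mining · Error exponent · Majority vote · Memory lower bound

## 1. Introduction

The transactions of a data stream cannot all be kept, so frequent itemsets must be mined from a small summary. Wong and Fu (2006) argued that a user should supply the number $K$ of itemsets wanted, instead of a support threshold. Their main result assumes independent transactions, and so does this paper.

Let transactions be drawn independently from an unknown distribution $P$ on the subsets of $d$ items. The *support* $s(X)$ of an itemset $X$ is the probability that a transaction contains it. Different itemset sizes can be handled separately, so we fix a size $l$. There are $N=\binom dl>K$ itemsets. Let $s$ and $s'$ be the $K$-th and $(K+1)$-th largest supports. We assume $\Delta=s-s'>0$, so that the set $A^*$ of the top $K$ itemsets is unique.

**Problem 1:** Return $A^*$ with a prescribed probability as the stream length $n$ tends to infinity.

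Theorems 1–3 of Wong and Fu (2006) address this problem. They state that each member of $A^*$ is returned with probability at least $(1-\delta)^2$, and each other itemset with probability at most $2\delta-\delta^2$. The algorithm stores a batch of transactions and $O((M+\ln(1/\delta))/s)$ entries, where $M=\binom{s_T}{l}$ and $s_T$ is the maximum transaction size.

This guarantee does not improve with $n$, and the pool can be very large. The standard alternatives are also costly. Counter-based summaries (Metwally et al., 2005; Berinde et al., 2010) may need order $M/\Delta$ counters to separate the $K$-th itemset from the next. Sampling (Pietracaprina et al., 2010; Riondato and Upfal, 2014) stores a number of transactions proportional to $\ln(1/\delta)$, so exponentially small error costs memory linear in $n$. We therefore ask a sharper question.

**Problem 2:** Given $n$ and a memory budget, return $A^*$ with the least possible error probability.

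Our results, all under the assumptions above, are as follows.

(1) We reduce the pool to $K$ itemsets and one counter, and make the error exponentially small (Theorem 1). With slowly growing batches and no other parameter, the exponent is at least $-\ln(1-(\sqrt s-\sqrt{s'})^2)$. Given any $\gamma$ not exceeding the Chernoff exponent $E$ of Section 2, it is at least $\gamma$.

(2) For fixed $d,l,K$ and $\gamma\le1/K$, we determine the best worst-case error over streams with $E\ge\gamma$, for algorithms with $W$ states and a clock (Theorem 2). It is $e^{-(\gamma+o(1))n}$ if $W/n\to\infty$, and $e^{-\Theta(\sqrt{nW})}$ if $C\ln n\le W\le n$. Thus the single counter cannot be shortened by an unbounded number of bits.

(3) We give an algorithm that stores no batch and works with $3m$ entries for any $m\ge K$ (Theorem 3). Up to polylogarithmic factors for fixed $l$, it reaches error $\delta$ after $(1/E+1/s+H/m)\ln(1/\delta)$ transactions, where
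$$H=\sum_{X\notin A^*}H(X),\qquad H(X)=\frac{s(X)}{(s-s(X))^2}.$$

(4) We prove a lower bound that matches (3) up to such factors for every support profile with $s\le1/2$, provided that $l=1$ or that the supports sum to at most one (Theorem 4).

The paper is theoretical and reports no experiments.

## 2. Voting algorithm versus sweep algorithm

The *Voting Algorithm* reads batches, as the Chernoff-based algorithm does, but carries almost nothing from one batch to the next. It suits long streams and very small error probabilities. The *Sweep Algorithm* reads one transaction at a time and never enumerates its subsets. It suits a fixed budget of entries and takes $\delta$ as input.

Both are measured against the following exponent. For $X\in A^*$ and $Y\notin A^*$, let $a$ be the probability that a transaction contains $X$ but not $Y$, and let $b$ be the probability that it contains $Y$ but not $X$. Then $a>b$. Put
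$$E(X,Y)=-\ln\bigl(1-(\sqrt a-\sqrt b)^2\bigr),\qquad E=\min_{X\in A^*,\,Y\notin A^*}E(X,Y).$$
We call $E$ the *Chernoff exponent*. By the Chernoff bound, counting all $N$ itemsets exactly gives error at most $KNe^{-nE}$. Since $\sqrt a-\sqrt b\ge\sqrt{s(X)}-\sqrt{s(Y)}$,
$$E\ \ge\ E_0:=-\ln\bigl(1-(\sqrt s-\sqrt{s'})^2\bigr)\ \ge\ \frac{\Delta^2}{4s}.$$
We have $E=E_0$ whenever the $K$-th and $(K+1)$-th itemsets never occur together.

An algorithm has $W$ *states*, or $\log_2W$ bits, if everything it carries from one transaction to the next takes at most $W$ values. This includes buffered transactions. It may consult the current time, the horizon $n$ and a random string free of charge.

We write $\mathrm{KL}$ for relative entropy, and measure information in nats.

## 3. Voting algorithm

Each batch votes for its own top $K$ itemsets, with a weight that measures how clear the result was. The votes are merged by a weighted form of the majority rule of Boyer and Moore (1991). The weights are chosen so that merging loses nothing in the exponent.

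Consider a batch of $R$ transactions and two itemsets $X,Y$. Let $\alpha$ transactions contain $X$ but not $Y$, and let $\beta$ contain $Y$ but not $X$.

**Definition 1.** The *plain score* is $z(X,Y)=\alpha-\beta$.

For $\gamma>0$, let $\mathcal P$ be the set of probability vectors $(p_1,p_2,p_3)$ with $\sqrt{p_1}-\sqrt{p_2}\ge\sqrt{1-e^{-\gamma}}$. Let $\mathcal P'$ be its image under exchanging $p_1$ and $p_2$. Put
$$q=\tfrac1R(\alpha,\beta,R-\alpha-\beta),\qquad D=\min_{p\in\mathcal P}\mathrm{KL}(q\|p),\qquad D'=\min_{p\in\mathcal P'}\mathrm{KL}(q\|p).$$
The *tuned score* $z(X,Y)$ is $R(D'-D)/2$, rounded toward zero.

For either score, the *margin* of a set $B$ of $K$ itemsets is $w(B)=\min_{X\in B,\,Y\notin B}z(X,Y)$.

Both scores satisfy $z(X,Y)=-z(Y,X)$. Both are positive only if $\alpha>\beta$: when $\alpha\le\beta$, exchanging $p_1$ and $p_2$ in any $p\in\mathcal P$ does not increase $\mathrm{KL}(q\|p)$. The tuned score is $O_\gamma(R)$ in absolute value, because $\mathcal P$ contains a vector with positive coordinates.

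**Algorithm 1** Voting Algorithm

```
1: A ← any K itemsets; c ← 0
2: for every batch do
3:    B ← K most frequent itemsets of the batch; w ← max(0, w(B))
4:    if B = A then c ← c + w
5:    else if w ≤ c then c ← c − w
6:    else A ← B; c ← w − c
7: end for
8: output on demand: A
```

### 3.1. Analysis

Let $w_i(A^*)$ be the margin of the true answer in batch $i$. It may be negative.

**Lemma 1.** *If $A\ne A^*$ after $k$ batches, then $\sum_{i\le k}w_i(A^*)\le0$.*

**Proof:** Let $\tilde c=c$ when $A=A^*$, and $\tilde c=-c$ otherwise. Initially $\tilde c=0$. It suffices to show that each batch changes $\tilde c$ by at least $w(A^*)$.

If $B=A^*$, each of lines 4–6 raises $\tilde c$ by exactly $w\ge w(A^*)$.

If $B\ne A^*$, each of these lines lowers $\tilde c$ by at most $w$. Choose $X\in A^*\setminus B$ and $Y\in B\setminus A^*$. In the batch, $Y$ is at least as frequent as $X$, so $w(A^*)\le z(X,Y)\le0$. Also $w(B)\le z(Y,X)\le-w(A^*)$. Hence $w\le-w(A^*)$. □

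**Lemma 2.** *Let $X\in A^*$ and $Y\notin A^*$.*

*(a) For the plain score and $\lambda=\frac12\ln(s/s')$, we have $\mathbb E\,e^{-\lambda z(X,Y)}\le e^{-RE_0}$. If $s'=0$, this holds in the limit $\lambda\to\infty$.*

*(b) For the tuned score with $\gamma\le E$, we have $\mathbb E\,e^{-z(X,Y)}\le9R^2e^{-\gamma R}$.*

**Proof:** (a) Each transaction contributes the factor $1-a(1-e^{-\lambda})+b(e^\lambda-1)$. Adding the same amount to $a$ and $b$ does not decrease this expression, so we may replace them by $s(X)$ and $s(Y)$. By monotonicity we may then replace these by $s$ and $s'$. The result is $1-(\sqrt s-\sqrt{s'})^2$.

(b) Let $p\in\mathcal P$ and $p'\in\mathcal P'$. Then
$$\sum_j\bigl(\sqrt{p_j}-\sqrt{p'_j}\bigr)^2\ge\tfrac12\Bigl(\sqrt{p_1}-\sqrt{p_2}-\sqrt{p'_1}+\sqrt{p'_2}\Bigr)^2\ge2(1-e^{-\gamma}),$$
so $\sum_j\sqrt{p_jp'_j}\le e^{-\gamma}$. By Jensen's inequality,
$$\mathrm{KL}(q\|p)+\mathrm{KL}(q\|p')\ge-2\ln\sum_j\sqrt{p_jp'_j}\ge2\gamma.$$
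Thus $D+D'\ge2\gamma$. The true vector $p^*=(a,b,1-a-b)$ lies in $\mathcal P$, and therefore
$$z(X,Y)\ge R(\gamma-D)-1\ge R\gamma-R\,\mathrm{KL}(q\|p^*)-1.$$
The vector $q$ has $(R+1)(R+2)/2\le3R^2$ possible values. Each has probability at most $e^{-R\,\mathrm{KL}(q\|p^*)}$. Summing over them gives the bound, since $3e<9$. □

**Theorem 1.** *Suppose Algorithm 1 has read batches of predetermined sizes $R_1,\dots,R_k$ with sum $n$. Then*
$$\Pr(A\ne A^*)\le\begin{cases}(KN)^k\,e^{-nE_0}&\text{for the plain score,}\\[2pt] e^{-\gamma n}\prod_{i\le k}9KNR_i^2&\text{for the tuned score with }\gamma\le E.\end{cases}$$
*Between batches it keeps $K$ itemsets and one counter, of value at most $n$ for the plain score and $O_\gamma(n)$ for the tuned score.*

**Proof:** For $\lambda>0$, Lemma 1, Markov's inequality and independence give
$$\Pr(A\ne A^*)\le\prod_{i\le k}\mathbb E\,e^{-\lambda w_i(A^*)}.$$
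Now $e^{-\lambda w_i(A^*)}$ is at most the sum of $e^{-\lambda z(X,Y)}$ over the at most $KN$ pairs with $X\in A^*$ and $Y\notin A^*$. Apply Lemma 2. The counter never exceeds the total weight of the votes. □

With $R_i=\lceil\ln(i+1)\rceil$, the two bounds become $e^{-(E_0-o(1))n}$ and $e^{-(\gamma-o(1))n}$. In particular, the output is almost surely correct from some time on. A fixed batch size $R\ge\ln(KN)/(\eta E_0)$ already gives the exponent $(1-\eta)E_0$.

### 3.2. Memory consumption

We now show that neither the exponent nor the length of the counter can be improved. The bounds compare $P$ with a distribution in which two itemsets have traded places.

**Definition 2.** Let $X\in A^*$ and $Y\notin A^*$. A *mirror* of $P$ at $(X,Y)$ is a distribution $P'$ that agrees with $P$ on transactions containing both or neither of $X,Y$. It gives total probability $b$ to transactions containing only $X$ of the two, and total probability $a$ to those containing only $Y$. If $b>0$, it does so by rescaling $P$ on these two events.

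Under $P'$ the itemset $Y$ is more frequent than $X$, so $A^*$ is a wrong answer. For an algorithm that reads $n$ transactions, put
$$\epsilon=\Pr\nolimits_P(\text{output}\ne A^*)+\Pr\nolimits_{P'}(\text{output}=A^*).$$
The first bound is a standard change of measure.

**Lemma 3.** *If $F=E(X,Y)$ is finite, every algorithm has $\epsilon\ge\exp\bigl(-nF-\sqrt{2n(e^F-1)}\bigr)$.*

**Proof:** We have $\epsilon\ge\sum\min(P^n,P'^n)$, where the sum is over streams. If $b=0$, this is $(1-a)^n=e^{-nF}$.

Otherwise $\widetilde P=e^F\sqrt{PP'}$ is a distribution. With $\Lambda=\ln(P^n/P'^n)$,
$$\sum\min(P^n,P'^n)=e^{-nF}\,\mathbb E_{\widetilde P}\,e^{-|\Lambda|/2}\ge\exp\Bigl(-nF-\tfrac12\sqrt{\mathbb E_{\widetilde P}\Lambda^2}\Bigr).$$
Under $\widetilde P$, the variable $\Lambda$ is a sum of $n$ independent symmetric terms, each of variance $2e^F\sqrt{ab}\,\ln^2(a/b)$. The inequality $x\le\sinh x$ at $x=\frac14\ln(a/b)$ gives $\sqrt{ab}\,\ln^2(a/b)\le4(\sqrt a-\sqrt b)^2$. So each variance is at most $8(e^F-1)$. □

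The second bound uses the number of states. Consider the Bayes risk at all prior odds simultaneously. One transaction can reduce it only at odds close to the likelihood ratio of a current state, and there are only $W$ such ratios.

**Lemma 4.** *Suppose $b>0$, and put $\mu=\ln(a/b)$ and $\nu=-\ln(1-a+b)$. Every algorithm with $W$ states has $\epsilon\ge\exp(-\sqrt{2\mu\nu\,nW})$.*

**Proof:** Since $\epsilon$ is an average over the random string, we may fix that string. Let $p_t$ and $p'_t$ be the distributions of the state after $t$ transactions under $P$ and $P'$. They have the same support. For real $x$ define
$$g_t(x)=\sum_v\min\bigl(p_t(v),\,e^xp'_t(v)\bigr).$$
The next state is a function of the current state $v$ and the transaction $T$. A minimum of sums is at least the sum of the minima, so
$$g_{t+1}(x)\ge\sum_v\sum_T\min\bigl(p_t(v)P(T),\,e^xp'_t(v)P'(T)\bigr).\tag{1}$$

We bound the inner sum in two ways. First, $\sum_T\min(P(T),P'(T))=e^{-\nu}$, so it is always at least $e^{-\nu}\min(p_t(v),e^xp'_t(v))$.

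Second, $|\ln(P(T)/P'(T))|\le\mu$ for every possible $T$. If $|\ln(p_t(v)/p'_t(v))-x|\ge\mu$, then the same side attains the minimum in (1) for all $T$. The inner sum then equals $\min(p_t(v),e^xp'_t(v))$.

Hence $\ln g_t(x)-\ln g_{t+1}(x)$ is at most $\nu$ for every $x$. It is at most zero outside a union of at most $W$ intervals of length $2\mu$.

Write $g_n(0)=e^{-\Lambda}$. Then $\Lambda\ge0$ and $\epsilon\ge e^{-\Lambda}$. We have $g_0(x)=\min(1,e^x)$ and $g_n(x)\le\max(1,e^x)e^{-\Lambda}$. Therefore
$$\Lambda^2=\int_{-\Lambda}^{\Lambda}(\Lambda-|x|)\,dx\le\int_{-\Lambda}^{\Lambda}\bigl(\ln g_0(x)-\ln g_n(x)\bigr)dx\le n\cdot2\mu W\cdot\nu.\qquad\square$$

Let $\mathrm{err}(n,W)$ be the least error probability that an algorithm with $W$ states can guarantee after $n$ transactions, over all distributions with $\Delta>0$ and $E\ge\gamma$.

**Theorem 2.** *Fix $d$, $l$, $K<N$ and $0<\gamma\le1/K$. The following hold as $n\to\infty$, with constants depending only on these parameters.*

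*(a) If $W/n\to\infty$, then $\ln(1/\mathrm{err}(n,W))=(\gamma+o(1))n$.*

*(b) For every $W$, $\ln(1/\mathrm{err}(n,W))=O(\sqrt{nW})$. In particular, $W=o(n)$ rules out exponential decay.*

*(c) There is a constant $C$ such that $\ln(1/\mathrm{err}(n,W))=\Theta(\sqrt{nW})$ whenever $C\ln n\le W\le n$.*

**Proof:** *Lower bounds on the error.* Since $K(1-e^{-\gamma})<1$, we can choose $a>b>0$ with $\sqrt a-\sqrt b=\sqrt{1-e^{-\gamma}}$ and $Ka+b\le1$. Take $K+1$ distinct itemsets. Let a transaction equal each of the first $K$ with probability $a$, equal the last with probability $b$, and be empty otherwise. Exchanging the probabilities of the last two itemsets gives a mirror. Both distributions have $E=\gamma$. Lemma 3 now gives one direction of (a), and Lemma 4 gives (b).

*The algorithm for (a).* Run Algorithm 1 with the tuned score and a fixed batch size $R$, ignoring an unfinished last batch. The buffer and the set $A$ take $O_R(1)$ values, so there are $O_R(n)$ states. This is at most $W$ for large $n$. By Theorem 1 the exponent is at least $\gamma-\ln(9KNR^2)/R$, and $R$ is arbitrary.

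*The algorithm for (c).* Fix $R$ with $\ln(9KNR^2)\le\gamma R/2$. Let $u\le W$ be a multiple of $R$, and put $r=\lfloor\sqrt{n/u}\rfloor\ge1$. Divide the first $r^2u$ transactions into $r$ rounds, each made of $r$ segments of length $u$. Run Algorithm 1 afresh on every segment. Each run errs with probability at most $p=e^{-\gamma u/2}$, independently of the others.

Keep a stored answer, and replace it whenever all segments of a round return the same set. This is a unanimity rule of the kind used by Cover (1969). It needs two more sets of $K$ itemsets and one flag. The total is $O(u)$ states, so we can take $u=\Theta(W)$.

The final answer is wrong only if some round is wrong in all its segments, or if every round has a wrong segment. This has probability at most $rp^r+(rp)^r\le2(rp)^r$. For $C$ large enough, $r\le\sqrt n\le e^{\gamma u/4}$. The error is then at most $2e^{-\gamma ur/4}$, and $ur\ge\sqrt{nu}/2$. Together with (b), this proves (c). □

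### 3.3. Discussion

An unweighted majority can be defeated by spoiling half of the batches, and its usual analysis gives half of the exponent. With margins, a batch that is barely wrong casts almost no vote.

The price of the small pool is the batch. Its size must be of order $\ln(KN)/E_0=O(l\ln d/E_0)$ for the plain bound to take effect. This depends on the gap, unlike the batch size of Wong and Fu, but it does not depend on $n$, $\delta$ or $M$. The next section removes the batch.

## 4. Sweep algorithm

Encode an itemset by the binary codes of its items in increasing order. The code has $h=l\lceil\log_2d\rceil$ bits, and we view it as a leaf of the complete binary tree of height $h$.

A transaction *hits* a node $v$ if it contains an itemset whose leaf is at or below $v$. Let $r(v)$ be the square root of the probability of a hit. Then $r$ does not increase down the tree, and $r(v)^2$ is at most the sum of the supports at or below $v$. Put $\rho=\sqrt s$.

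The algorithm runs in stages $k=3,4,\dots$. Let $L_k=\ln(2^{h+4}k^3/\delta)$. In stage $k$, a *probe* of $v$ at *precision* $i$ reads the next $\lceil4^iL_k\rceil$ transactions. Its *value* is the square root of the fraction that hit $v$.

**Definition 3.** Let $8\cdot2^{-k}\le\theta\le1$, and let $j$ be the least integer with $2^{-j}\le\theta/8$. A probe at precision $i$ *passes* if its value is at least $\theta-2^{-i}$. The procedure $\mathrm{Sweep}(\theta,k)$ starts with the root as its only job.

- An internal node is probed once, at precision $j$. If it passes, its two children become jobs.
- A leaf is probed at precisions $j,j+1,\dots,k$ until a probe fails. If none fails, the leaf *survives*.

There are $m\ge K$ slots, each running one job, and no slot is idle while a job waits. The procedure keeps the $2m$ survivors with the largest last values, and records whether there were more.

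**Algorithm 2** Sweep Algorithm

```
1: k ← 2
2: repeat k ← k + 1; Sweep(2^(3−k), k) until at least K leaves survive
3: θ ← 6·2^(−k)
4: loop
5:    k ← k + 1; Sweep(θ, k)
6:    if at most 2m leaves survive then leave the loop
7:    y ← K-th largest last value; θ ← max(θ, y − 2^(−k))
8: end loop
9: count the survivors exactly from now on
10: output on demand: the K survivors with the largest counts
```

### 4.1. Analysis

Define
$$G=\frac Hm+\frac1s,\qquad\kappa=\log_2\frac{2s}{\Delta},\qquad L=h+\ln\frac1\delta+\ln\ln\frac4\Delta.$$
Constants in this section are absolute. Call a probe of $v$ at precision $i$ *accurate* if its value is within $2^{-i}$ of $r(v)$.

**Lemma 5.** *With probability at least $1-\delta/2$, all probes are accurate.*

**Proof:** The relative entropy between Bernoulli variables with means $q$ and $p$ is at least $(\sqrt q-\sqrt p)^2$. Each probe reads fresh transactions. By the Chernoff bound, given the past, it is inaccurate with probability at most $2e^{-L_k}$. Stage $k$ probes each of at most $2^{h+1}k$ pairs $(v,i)$ at most once. The total probability is at most $\sum_k\delta/(4k^2)<\delta/2$. □

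In the next two lemmas we assume that all probes are accurate. Then every leaf with $r\ge\theta$ survives. A node that passes at precision $i$ satisfies
$$r(v)\ge\theta-2\cdot2^{-i}\ge3\theta/4.\tag{2}$$

**Lemma 6.** *Every sweep has $\theta\ge3\rho/8$. Both loops end, and the final survivors include $A^*$. The second loop has $O(\kappa)$ stages, and every stage has $4^k=O(G)$ and $L_k=O(L)$. If a leaf $X\notin A^*$ passes at precision $i$ in the second loop, then*
$$4^i\le176^2H(X).\tag{3}$$

**Proof:** The first loop continues only when its threshold exceeds $\rho$. So it ends, and all its thresholds are at least $\rho/2$. Let $k_0$ be its last stage and $\theta_0=2^{3-k_0}$. At least $K$ leaves survive that stage, so (2) gives $\rho\ge3\theta_0/4$. Thus $3\theta_0/4\le\rho\le2\theta_0$ and $4^{k_0}=\Theta(1/s)$.

We claim that each stage $k$ of the second loop starts with
$$3\rho/8\le\theta\le\rho,\qquad\rho-\theta\le20\cdot2^{-k},\qquad\theta\ge8\cdot2^{-k}.$$
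This holds for $k=k_0+1$, where $\theta=3\theta_0/4=12\cdot2^{-k}$. If it holds in stage $k$, then all of $A^*$ survives. Hence $|y-\rho|\le2^{-k}$, and the new threshold lies in $[\rho-2\cdot2^{-k},\rho]$. The threshold never decreases, so the claim follows by induction.

Suppose $X\notin A^*$ passes at precision $i\le k$. By (2) and the claim, $r(X)\ge\rho/4$ and $\rho-r(X)\le22\cdot2^{-i}$. So $s(X)\ge\rho^2/16$ and $s-s(X)\le44\rho\,2^{-i}$, which gives (3).

A stage of the second loop that is not the last has at least $m$ survivors outside $A^*$. By (3), it satisfies $4^k\le176^2\min(H/m,\,s/\Delta^2)$. Hence the loop ends. Its last stage satisfies both $4^k=O(G)$ and $4^k=O(s/\Delta^2)$. Comparing the latter with $4^{k_0}=\Theta(1/s)$ gives $O(\kappa)$ stages. It also gives $k=O(\ln(4/\Delta))$, so $L_k=O(L)$. □

**Lemma 7.** *The two loops read $O(h\kappa LG)$ transactions.*

**Proof:** In one sweep, let $U$ be the total length of all probes. Let $V$ be the largest total length along a path from the root. The sweep lasts at most $U/m+V$ transactions (Graham, 1966). Indeed, at each step either all slots are busy, or no job waits. In the second case some job on the path to the last job to finish is running.

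We first count the jobs. Nodes at the same depth cover disjoint sets of leaves, and at most $K$ of them cover a member of $A^*$. The supports outside $A^*$ sum to at most $s^2H$. By (2), at most $16s^2H/(9\theta^2)=O(sH)$ other nodes at that depth pass. There are thus $O(h(K+sH))$ jobs.

The first probe of a job has length $O(L/\theta^2)$. Since $K\le m$, first probes contribute $O(hLG\,s/\theta^2)$ to $U/m+V$.

The first loop makes no other probes. Its thresholds halve and stay at least $\rho/2$, so its total length is $O(hLG)$.

In the second loop, $s/\theta^2=O(1)$. Probe lengths at a leaf grow geometrically. By (3), the later probes of a leaf $X\notin A^*$ have total length $O(LH(X))$. Those of any leaf have total length $O(4^kL)=O(LG)$. Later probes therefore add $O(L(H+KG)/m+LG)=O(LG)$. Each of the $O(\kappa)$ stages has length $O(hLG)$. □

**Theorem 3.** *Let $m\ge K$ and $0<\delta<1$. Algorithm 2 keeps at most $3m$ entries of $O(h+\log n)$ bits. There is an absolute constant $C$ such that, with probability at least $1-\delta$, it outputs exactly $A^*$ at every time*
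$$n\ \ge\ \frac{\ln(4Km/\delta)}{E}+C\,h\kappa L\Bigl(\frac Hm+\frac1s\Bigr).$$

**Proof:** By Lemmas 5–7, with probability at least $1-\delta/2$, line 9 is reached within $O(h\kappa LG)$ transactions and the survivors include $A^*$. Later transactions are independent of this event.

Fix survivors $X\in A^*$ and $Y\notin A^*$. Let $S_u$ be the count of $X$ minus that of $Y$ after $u$ further transactions. Let $n_1=\lfloor\ln(4Km/\delta)/E\rfloor+1$.

If $b>0$, then $(b/a)^{S_u/2}e^{uE(X,Y)}$ is a nonnegative martingale with mean one. By the maximal inequality,
$$\Pr(S_u\le0\text{ for some }u\ge n_1)\le e^{-n_1E(X,Y)}\le\frac{\delta}{4Km}.$$
If $b=0$, this probability is $(1-a)^{n_1}$, and the same bound holds. There are at most $2Km$ pairs, so the error probability is at most $\delta$ in total.

The entries are the $m$ slots and the $2m$ survivors. Section 5 shows that waiting jobs need no further entries. □

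### 4.2. Memory consumption

We show that the term $H/m$ is necessary. Fix a *profile* $1\ge\sigma_1\ge\dots\ge\sigma_J\ge0$ with $\sigma_{K+1}<\sigma_K=s\le1/2$, and compute $\Delta$ and $H$ from it. A list *conforms* if it is a permutation of the profile, with at most one entry after the $K$-th replaced by zero. We consider two families of distributions.

- **Family I.** Here $l=1$. The $J$ items occur independently, and their supports conform.
- **Family II.** Here $l$ is arbitrary and $\sum_j\sigma_j\le1$. Each transaction is empty or is one of $J$ disjoint itemsets. Their supports conform, up to a common factor in $[2/3,1]$.

**Theorem 4.** *Suppose an algorithm with $S\ge1$ bits errs with probability at most $\delta\le1/8$ after $n$ transactions, on every member of one of these families. Then*
$$n=\Omega\Bigl(\Bigl(\frac s{\Delta^2}+\frac HS\Bigr)\ln\frac1\delta\Bigr).$$

**Proof:** *Step 1: the first term.* Take the member whose supports are the profile itself. Exchanging the $K$-th and $(K+1)$-th supports gives a mirror within the family. For this pair, $a-b=\Delta$ and $s/2\le a\le1/2$. So $(\sqrt a-\sqrt b)^2\le\min(1/2,\,2\Delta^2/s)$, and $F\le\min(\ln2,\,3\Delta^2/s)$. Lemma 3 gives $\ln(1/(2\delta))\le nF+\sqrt{3nF}$. Hence $n=\Omega((s/\Delta^2)\ln(1/\delta))$.

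*Step 2: the alternatives.* Let $Q$ be the distribution of the given type in which itemset $K$ has support zero and every other itemset $i$ has support $\sigma_i$. Below, $j$ ranges over the indices $j>K$ with $\sigma_j>0$. Put $\Delta_j=s-\sigma_j$. Let $Q_j$ be $Q$ conditioned on containing itemset $j$, and define
$$P_j=(1-x_j)Q+x_jQ_j,\qquad x_j=\begin{cases}\Delta_j/(1-\sigma_j)&\text{in Family I,}\\ \Delta_j/(1+\Delta_j)&\text{in Family II.}\end{cases}$$
Then $P_j$ belongs to the family, and its top set $A_j$ consists of itemsets $1,\dots,K-1$ and $j$. Also $2\Delta/3\le x_j\le\min(1/2,\,2\Delta_j)$.

Let $Z_t$ be the state after transactions $T_1,\dots,T_t$. All divergences and informations below are conditioned on the random string. Let $D_j$ be the relative entropy of the law of $Z_n$ under $Q$ with respect to its law under $P_j$.

For all but at most one $j$, the output differs from $A_j$ with probability at least $1/2$ under $Q$. Under $P_j$ this has probability at most $\delta$. For these $j$, data processing gives
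$$D_j\ge\tfrac12\ln\tfrac1{4\delta}.\tag{4}$$

*Step 3: the information in one state.* For $\tau\le t$, let $V$ be the law of $Z_t$ given $Z_{\tau-1}$ under $Q$. Let $V_j$ be the same law when $T_\tau$ is drawn from $Q_j$. Put $I_j(\tau,t)=\mathbb E_Q\,\mathrm{KL}(V_j\|V)$ and $I_j(t)=\sum_{\tau\le t}I_j(\tau,t)$. Under $Q$,
$$\sum_j\sigma_jI_j(\tau,t)\le I(T_\tau;Z_t\mid Z_{\tau-1})=I(T_\tau;Z_t\mid T_1,\dots,T_{\tau-1}).$$
In Family II, the left side consists of some of the terms of this mutual information. In Family I, its $j$-th term is at most the information about the presence of item $j$, and these informations are superadditive because the items are independent. The equality holds because earlier transactions act only through $Z_{\tau-1}$. Summing over $\tau$ gives
$$\sum_j\sigma_jI_j(t)\le I(T_1,\dots,T_t;Z_t)\le S\ln2.\tag{5}$$

*Step 4: bounding $D_j$.* Generate a stream from $P_j$ by marking each time independently with probability $2x_j$. Draw from $(Q+Q_j)/2$ at marked times, and from $Q$ at other times. By convexity, $D_j$ is at most the average of the relative entropies obtained by fixing the marks.

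Cut the stream just before each mark, and apply the chain rule to the states at the cuts and at time $n$. A block that starts at a mark $\tau$ and ends at time $t$ contributes $\mathbb E_Q\,\mathrm{KL}(V\|(V+V_j)/2)$.

For $f\ge0$ we have
$$\frac{f-1}2-\ln\frac{1+f}2\le\frac14(f\ln f-f+1).$$
Indeed, both sides and their first derivatives vanish at $f=1$, and the second derivatives satisfy $(1+f)^{-2}\le1/(4f)$. Take $f=V_j/V$ and average under $V$. This shows that the block contributes at most $I_j(\tau,t)/4$.

The block occurs with probability at most $4x_j^2$ if $t<n$, and at most $2x_j$ if $t=n$. Therefore
$$D_j\le x_j^2\sum_{t<n}I_j(t)+\frac{x_j}2I_j(n).$$
Multiply by $\sigma_j/x_j^2$, sum over $j$, and use (5) and the bounds on $x_j$:
$$\frac14\sum_j\frac{\sigma_j}{\Delta_j^2}D_j\le S\ln2\,\Bigl(n+\frac1\Delta\Bigr).$$
Each coefficient $\sigma_j/\Delta_j^2$ is at most $s/\Delta^2$. So (4) gives
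$$6S\Bigl(n+\frac1\Delta\Bigr)\ge\Bigl(H-\frac s{\Delta^2}\Bigr)\ln\frac1{4\delta}.$$
Step 1 absorbs the terms $1/\Delta$ and $s/\Delta^2$. □

For $K\le m\le N$, Theorem 3 gives $n=O(h\kappa L(s/\Delta^2+H/m))$ on every member of either family, with $S=O(m(h+\log n))$. The two theorems thus agree up to a factor polynomial in $l\log d$, $\log n$ and $\log(1/\Delta)$.

### 4.3. Discussion

By Theorem 3, the rate $s/\Delta^2$ is reached, up to these factors, as soon as $m$ is at least
$$m^*=K+\sum_{X\notin A^*}\frac{s(X)}s\Bigl(\frac\Delta{s-s(X)}\Bigr)^2\ \le\ \frac Ms.$$
The right side is the leading term of the Wong–Fu bound. It charges every itemset as if it were at the boundary, whereas $m^*$ discounts each by its squared distance from the boundary. For a Zipf profile with a fixed exponent, $\Delta=\Theta(s/K)$ and $s-\sigma_j=\Omega(s\min(1,(j-K)/K))$. This gives $m^*=O(K+M/(K^2s))$.

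We do not claim that $H/m$ is optimal for $l\ge2$ with long transactions. There $H$ can grow like $M$, and the batch of Algorithm 1 can be cheaper.

Ties at the boundary fall outside our theorems, but Algorithm 2 retains a guarantee. Suppose $s=s'>0$ and at most $m$ itemsets have support at least $s$. Apply the proofs of Lemmas 5 and 6 with $A^*$ equal to this larger set. With probability at least $1-\delta$, the loops end and all its members survive.

## 5. Implementation

*Voting Algorithm:* Line 3 can use any exact miner. It can also examine the itemsets one at a time and retain the best $K+1$. The plain margin is the $K$-th count minus the $(K+1)$-th. The tuned score depends only on $(R,\alpha,\beta)$ and $\gamma$. We do not improve the time needed to mine a batch.

*Sweep Algorithm:* Identify a node with its interval of leaves. Each slot holds a running node and a *backlog*. The backlog is an interval that starts just after the running node and is tiled by waiting nodes. The slots follow three rules.

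- When an internal node passes, its slot starts the left child and adds the right child to the front of the backlog.
- When a job ends in any other way, its slot starts the first node of the backlog, if there is one.
- An idle slot takes over the whole of any nonempty backlog and starts its first node.

Hence no slot is idle while a job waits. Every waiting node is a right child. If its first leaf has number $u$, counting from zero, its length is the largest power of two dividing $u$. So the two endpoints of a backlog determine its first node, and a slot needs only $O(1)$ integers. The threshold is determined by a stage number and a hit count.

A node that is not a leaf fixes the first $j<l$ items of an itemset and restricts the next item to an interval. To test a sorted transaction, first check that the fixed items are increasing and present. Then find the smallest later item of the transaction in the interval, and check that at least $l-j-1$ items follow it. A leaf needs only the first check. Testing all slots takes $O(m(s_T+l))$ comparisons.

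## 6. Related work

Counter-based summaries (Metwally et al., 2005; Berinde et al., 2010) and sketches (Charikar et al., 2002) handle arbitrary streams, which our algorithms do not. Their size grows as the required precision becomes finer. Liberty et al. (2016) show that sampling is nearly optimal for sketching all itemset frequencies of an arbitrary database. Our algorithms need less because they exploit independence and only identify $A^*$.

Among streaming methods, the closest to Algorithm 2 is that of Demaine et al. (2002). It reuses $m$ counters over rounds to find single items of probability above roughly $1/\sqrt{mn}$. Ben Basat et al. (2017) reduce the number of counters needed in the limit on Zipf streams. Theorem 3 treats itemsets and gives a finite-time bound in terms of every support. Its ingredients are known: dyadic search (Cormode and Muthukrishnan, 2005), successive elimination (Even-Dar et al., 2006) and work stealing (Blumofe and Leiserson, 1999). Related memory questions for bandits are studied by Assadi and Wang (2020) and Karpov and Wang (2025).

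The exponent of the empirical mode without a memory limit is known; see Arnal et al. (2024). Hellman and Cover (1970) determine the limiting error of time-invariant finite-state tests. Cover (1969) shows that a clock allows the error to vanish with finitely many states, and Wu et al. (2026) use a related device to amplify votes. Theorem 2 determines the rate of decay for our problem, and we know of no earlier statement of the $\sqrt{nW}$ law. Lemma 4 is a probabilistic analogue of the potential arguments for deterministic approximate counting with a clock (Ajtai et al., 2022; Wang, 2024).

Memory–sample lower bounds for finding one biased coordinate or correlation among equally plausible candidates appear in Shamir (2014) and Dagan and Shamir (2018). The needle problem is treated by Lovett and Zhang (2023) and Braverman et al. (2024), and other planted structures by Garg et al. (2026). The information measure in (5) is due to Braverman et al. (2020). Cutting the stream at planted positions follows the work on the needle problem. Theorem 4 adapts these ideas to arbitrary profiles, so that it matches Theorem 3.

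## 7. Conclusion

For independent transactions with a gap at rank $K$, a pool of $K$ itemsets and one counter gives exponentially small error. For fixed $d,l,K$ and a given $\gamma\le1/K$, it attains the best worst-case exponent, and the threshold for exponential decay is $\log_2n$ bits. Without a batch, the cost of a small pool is governed by $H$, and this is nearly tight for the two families of Section 4.2.

Two questions remain open. One is whether a constant number of counters can attain $E$ for every distribution without being given $\gamma$. The other is the exact tradeoff for $l\ge2$ with long transactions.
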